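# Generalised bootstrap in non-regular $L_1$ regression with many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least absolute deviation regression with $d=o(n)$ regressors when the error distribution is continuous and regularly varying at its median with index $\alpha>0$. The regressors are independent of the errors and are an affine image of i.i.d. symmetric, log-concave, sub-Gaussian variables. If $d\to\infty$, every contrast of the slopes is asymptotically normal. We then consider exchangeable bootstrap weights with variance $\sigma_n^2\gg d/n$ which satisfy a Lindeberg condition and mild moment conditions. For $\alpha\neq1$, the bootstrap with its usual norming $1/\sigma_n$ is consistent for a contrast if and only if $d\to\infty$ and $\sigma_n\to0$. In contrast, the known consistent schemes for fixed $d$ have $\sigma_n\to\infty$, and their norming depends on the rate of convergence.

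*MSC:* primary 62G09; secondary 62G20; 62J05; 60F05

*Keywords:* Nonregular M estimates; Least absolute deviation; Growing dimension; Bootstrap; Jackknife

## 1. Introduction

Let $(y_i,z_i)$, $1\le i\le n$, be i.i.d. observations from the model
$$y_i=\mu+\beta^{\top}z_i+\varepsilon_i,\qquad z_i\in\mathbb R^d,$$
where the errors have distribution $F$ with median zero. The least absolute deviation (LAD) estimate $(\mu_n,\beta_n)$ and its generalised bootstrap version $(\mu_{nB},\beta_{nB})$ minimise
$$\sum_{i=1}^n w_i\,|y_i-\mu-\beta^{\top}z_i| \tag{1.1}$$
with $w_i\equiv1$ and with random exchangeable weights, respectively. Ties are broken by the smallest residual sum of squares. If the weights have mean one and variance $\sigma_n^2$, the usual estimate of the distribution of $\beta_n-\beta$ is the conditional distribution of $(\beta_{nB}-\beta_n)/\sigma_n$.

Suppose $P(|\varepsilon_1|\le t)$ behaves like $t^\alpha$ near zero. For $\alpha\ne1$ the problem is nonregular: a density, if there is one, cannot have a finite positive limit at the median. For fixed $d$, Knight (1998) obtained a nonnormal limit for $\beta_n$; see also Lai and Lee (2005). This is Example 3 of Bose and Chatterjee (2001), who studied the generalised bootstrap for nonregular convex M estimates. They assumed that $\sigma_n$ stays away from zero and found that consistency requires $\sigma_n\to\infty$, as for the $m$ out of $n$ bootstrap with $m/n\to0$. The norming then involves the unknown rate of convergence. For rates of a suitable form, it can be estimated as in Bertail et al. (1999) or Dong et al. (2024).

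We ask what becomes of this classification of schemes when the number of regressors grows. Under Assumptions A and B below, and for weights satisfying (3.1)–(3.3), the answer is that it is reversed. For $\alpha\ne1$, the bootstrap with the usual norming is consistent for a contrast of the slopes exactly when $d\to\infty$ and $\sigma_n\to0$. The dimension may grow arbitrarily slowly, or as fast as $o(n)$. For example, when $d\to\infty$ the jackknife which deletes $\lfloor\sqrt{nd}\rfloor$ observations is consistent for every $F$ satisfying Assumption A. It needs no estimate of $\alpha$ or of the rate.

Here is an informal explanation. For normal regressors and symmetric errors, $\beta_n-\beta$ is roughly a multiple of $U|U|^{1/\alpha-1}$, where $U$ is the normalised score. The nonlinearity enters only through $|U|$, which is nearly constant in high dimension. Resampling adds to $U$ a nearly orthogonal vector of length $\sigma_n$. This changes $|U|$ by only about $\sigma_n^2/2$, which is negligible against $\sigma_n$ precisely when $\sigma_n\to0$.

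LAD regression of growing dimension has been studied by He and Shao (2000), Belloni et al. (2019), Pan and Zhou (2021) and, with smoothing, He et al. (2023). These authors allow more general designs than ours. However, they assume a smooth positive error density, and their limit theorems for contrasts restrict $d$ to a fractional power of $n$.

When $d/n$ has a positive limit, El Karoui et al. (2013) observed that the errors are in effect convolved with a normal distribution. They also used symmetry of the design to pass from norms to contrasts. Both ideas appear below. In that regime El Karoui and Purdom (2018) showed that the pairs bootstrap and the jackknife fail, and proposed weights calibrated to the model; see also Clarté et al. (2024) and Bellec and Koriyama (2024). We know of no earlier bootstrap theory for nonregular errors with $d\to\infty$ and $d/n\to0$.

Section 2 gives the asymptotic distribution of the estimates and Section 3 treats the bootstrap. Section 4 applies the results to particular schemes and error distributions.

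## 2. Asymptotic distribution of LAD estimates

The first assumption describes the nonregularity.

**Assumption A.** $F$ is continuous and $F(0)=1/2$. The function $G(t)=P(|\varepsilon_1|\le t)$ is regularly varying at zero with index $\alpha\in(0,\infty)$, and $(F(t)-1/2)/G(t)\to\lambda^+\in(0,1)$ as $t\downarrow0$. We put $\lambda^-=1-\lambda^+$.

**Assumption B.** The dimension $d=d_n\ge1$ satisfies $d/n\to0$. The regressors are independent of the errors, and $z_i=z_0+\Gamma\zeta_i$, where the vector $z_0$ and the nonsingular matrix $\Gamma$ may depend on $n$. The coordinates of $\zeta_i$ are i.i.d. with a fixed symmetric, log-concave, sub-Gaussian density of variance one.

Normal regressors with an arbitrary nonsingular covariance matrix are included. Write
$$\Sigma=\Gamma\Gamma^{\top},\qquad p=(d/n)^{1/2},\qquad h=G^{-1}(p),$$
where $G^{-1}$ is the left-continuous inverse. Then $G(h)=p$, and $G^{-1}$ is regularly varying with index $1/\alpha$.

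Let $\psi(t)=2\lambda^{\pm}|t|^{1+\alpha}/(1+\alpha)$, the sign being that of $t$. With $Z$ standard normal, let $(b,s)$ be the unique minimiser of $E\psi(b+sZ)-s$. Differentiation and integration by parts show that $s>0$ and
$$E\psi'(b+sZ)=0,\qquad EZ\psi'(b+sZ)=1,\qquad E\psi''(b+sZ)=1/s. \tag{2.1}$$
Throughout, $c=c_n\in\mathbb R^d$ is nonrandom and nonzero, and
$$\tau_n=s\,h\,(c^{\top}\Sigma^{-1}c/d)^{1/2}.$$

**Theorem 2.1.** *Suppose Assumptions A and B hold and $d\to\infty$. Then $Z_n=c^{\top}(\beta_n-\beta)/\tau_n$ converges in distribution to $N(0,1)$.*

**Remark 1.** If $G(t)\sim at^\alpha$, $\Sigma=I$ and $|c|=1$, then $\tau_n$ is of order $n^{-1/(2\alpha)}d^{(1-\alpha)/(2\alpha)}$. Thus for $\alpha>1$, adding irrelevant regressors makes each slope estimate *more* accurate.

We first fix some notation. By equivariance we may assume that $\mu=0$, $\beta=0$, $z_i=\zeta_i$ and $|c|=1$. Vectors in $\mathbb R^{d+1}$ are written $v=(v_0,\tilde v)$. Put $x_i=(1,z_i)$ and $\theta_n=(\mu_n,\beta_n)$, and define
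$$r_i(\theta)=\varepsilon_i-\theta^{\top}x_i,\qquad D_i(\theta,v)=|r_i(\theta+v)|-|r_i(\theta)|+\operatorname{sgn}(r_i(\theta))\,v^{\top}x_i .$$
The function $D_i$ is convex in $v$, and
$$0\le D_i(\theta,v)\le2|v^{\top}x_i|\,1\{|r_i(\theta)|\le|v^{\top}x_i|\}.$$
If $L^w$ denotes the criterion (1.1), then
$$L^w(\theta+v)-L^w(\theta)=-v^{\top}S^w(\theta)+\sum_i w_iD_i(\theta,v),\qquad S^w(\theta)=\sum_i w_i\operatorname{sgn}(r_i(\theta))x_i. \tag{2.2}$$
We drop $w$ when $w_i\equiv1$, and drop $i$ for a generic observation. Generic constants $C$ may depend on $F$, on the coordinate density and on radii fixed in the argument, but never on $n$ or $d$.

Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) and $G\le1$ give, for all small $\bar h$ and all $y\ge0$,
$$G(\bar hy)\le C(1+y)^{\alpha+1}G(\bar h). \tag{2.3}$$
Condition on $x$, apply (2.3), and use the sub-Gaussian tails of the projections of $x$. For $|v|\le K\bar h$, $|u|=1$ and $t\ge0$, this gives
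$$E(1+|u^{\top}x|)^2e^{t|u^{\top}x|}1\{|\varepsilon|\le|v^{\top}x|\}\le CG(\bar h)e^{Ct^2}. \tag{2.4}$$

We need four lemmas. The first is a dimension-free form of the convexity lemma (see Hjort and Pollard, 1993).

**Lemma 2.1.** *Let $\mathcal N$ be an $\eta$-net of the ball $\{|v|\le2R\}$, where $\eta\le R/3$. Then the convex hull of $\mathcal N$ contains $\{|v|\le R\}$. If $A$ is convex and $A_0$ is $M$-Lipschitz on the larger ball, then*
$$\sup_{|v|\le R}|A-A_0|\le3\max_{\mathcal N}|A-A_0|+6M\eta .$$
*The net can be chosen with at most $(1+4R/\eta)^{d+1}$ points.*

**Proof.** Let $|v|\le2R-\eta$. For each unit vector $u$ there is a net point $y$ within $\eta$ of $v+\eta u$, and it satisfies $u^{\top}(y-v)\ge0$. By separation, $v$ is a convex combination of net points within $2\eta$ of it. Hence $A(v)\le A_0(v)+\max_{\mathcal N}|A-A_0|+2M\eta$.

For $|v|\le R$, take a net point $y$ within $\eta$ of $v$. Then $A(v)\ge2A(y)-A(2y-v)$, and the upper bound applies at $2y-v$. The last assertion is the usual volume bound. □

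**Lemma 2.2.** *Let $Y_i$ be i.i.d., and suppose that for some $q\in(0,1]$ and all $t\ge0$,*
$$E(1+Y^2)e^{t|Y|}1\{Y\neq0\}\le C_0\,q\,e^{C_0t^2}. \tag{2.5}$$
*Then $E|Y|\le C_0q$. For all real $a_i$ and all $t,y>0$,*
$$P\Big(\Big|\sum a_i(Y_i-EY_i)\Big|>y\Big)\le2\exp\Big\{-ty+Ct^2\sum a_i^2\big(q+1\{t|a_i|>1\}\big)\Big\}.$$
*Suppose further that, along a sequence with $C_0$ fixed,*
$$\frac d{y^2}\sum a_i^2\big(q+1\{|a_i|>\eta y/d\}\big)\to0\quad\text{for every }\eta>0. \tag{2.6}$$
*Then for every $\eta>0$ and $M$, eventually $P(|\sum a_i(Y_i-EY_i)|>\eta y)\le e^{-Md}$.*

**Proof.** The inequality $e^y\le1+y+y^2e^{|y|}$ gives $\log Ee^{t(Y-EY)}\le Cqt^2$ for $|t|\le1$. For $|t|>1$, (2.5) gives the bound $Ct^2$ directly. Now use Chernoff's inequality. For the last part, replace $y$ by $\eta y$ and take $t=(M+2)d/(\eta y)$. □

Since $M$ is arbitrary, a union of $C^d$ events covered by the last part has probability tending to zero, whether or not $d\to\infty$.

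Given a unit vector $\omega\in\mathbb R^d$ and $v\in\mathbb R^{d+1}$, we can write
$$v^{\top}x=v_0+v_1X_1+v_2X_2,\qquad X_1=\omega^{\top}z,\quad X_2=u^{\top}z,\quad v_1^2+v_2^2=|\tilde v|^2, \tag{2.7}$$
where $u$ is a unit vector orthogonal to $\omega$. If $d=1$, we adjoin an independent coordinate to $z$ and take $v_2=0$.

**Lemma 2.3.** (a) *The density $f$ of $(X_1,X_2)$ satisfies $f(y)\le Ce^{-|y|^2/C}$.*

(b) *Every sequence of such densities has a subsequence which converges to a density, locally uniformly off a closed null set.*

(c) *If $\|\omega\|_\infty\to0$, then under any such limit $X_1$ is standard normal and independent of $X_2$, which has mean zero and variance one.*

**Proof.** The density $f$ is log-concave, with mean zero and identity covariance. Such a density on $\mathbb R^2$ is bounded above by an absolute constant, and below by a positive absolute constant on $\{|y|\le1/9\}$ (Lovász and Vempala, 2007, Theorem 5.14). By log-concavity, $f\ge f(y)^{1/2}/C$ on the disc of radius $1/18$ about $y/2$. This disc has probability at most $Ce^{-|y|^2/C}$, which proves (a).

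By (a), a subsequence converges weakly to a law with a density, necessarily log-concave. For log-concave densities, weak convergence implies uniform convergence on every closed set of continuity points of the limit (Schuhmacher et al., 2011, Theorem 2.1). The discontinuities lie on the boundary of a convex set. This proves (b).

For (c), let $J=\{j:|u_j|>\eta\}$, so that $|J|\le\eta^{-2}$. Then $\sum_J\omega_j^2\to0$ and $\sum_{j\notin J}\omega_ju_j\to0$. Outside $J$, expand the characteristic function of each coordinate to second order. The joint characteristic function $\varphi$ of $(X_1,X_2)$ then satisfies, for fixed $t_1,t_2$,
$$\varphi(t_1,t_2)=e^{-t_1^2/2}\varphi(0,t_2)+O(\eta)+o(1).$$
Let $\eta\to0$. The moments converge by (a). □

Define $\Psi(v)=E\psi(v^{\top}x)$. We have $E(|\varepsilon-a|-|\varepsilon|)=\int_0^a(2F-1)$. So Assumption A and (2.3) show that, as $\bar h\downarrow0$,
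$$ED(0,\bar hv)/\{\bar hG(\bar h)\}-\Psi(v)\to0 \tag{2.8}$$
uniformly in $d$ and in bounded $v$. The function $\Psi$ is strictly convex, continuously differentiable and homogeneous of degree $1+\alpha$. Hence $T=(\nabla\Psi)^{-1}$ is a homeomorphism of $\mathbb R^{d+1}$, homogeneous of degree $1/\alpha$, and $T(U)$ minimises $\Psi(v)-U^{\top}v$.

Part (b) below is an instance of the near linearity of projections found by Hall and Li (1993).

**Lemma 2.4.** (a) *Uniformly in $d$, $\Psi$ is Lipschitz and $T$ is bounded on bounded sets. Also, for each $K$ and $\eta>0$, the quantity $\Psi(v+\Delta)-\Psi(v)-\Delta^{\top}\nabla\Psi(v)$ is bounded away from zero over all $d$, $|v|\le K$ and $|\Delta|=\eta$.*

(b) *If $U_0\to0$, $|\tilde U|\to1$ and $\|\tilde U\|_\infty\to0$, then $|T(U)-(b,s\tilde U)|\to0$.*

**Proof.** The Lipschitz property follows from the moment bounds on the projections of $x$. By the Paley–Zygmund and Chebyshev inequalities, there is $M$ such that the event
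$$\{\eta/2\le|\Delta^{\top}x|\le M,\ |v^{\top}x|\le M\}$$
has probability at least $1/M$. Strict convexity of $\psi$ gives the lower bound. Taking $v=0$ and using homogeneity, we get $\Psi(\Delta)\ge|\Delta|^{1+\alpha}/C$ for all $\Delta$. This bounds $T$.

For (b), let $\omega=\tilde U/|\tilde U|$ and represent a unit vector $v$ as in (2.7). Lemma 2.3(c) and (2.1) give
$$v^{\top}\nabla\Psi(b,s\omega)=E\psi'(b+sX_1)(v_0+v_1X_1+v_2X_2)=v_1+o(1).$$
This holds along every sequence of unit vectors, so $|\nabla\Psi(b,s\omega)-U|\to0$. Now apply (a). □

The next result allows weights, since we shall also use it for the bootstrap.

**Proposition 2.1.** *Suppose Assumptions A and B hold. Let $w_i\ge0$ and $\kappa=\kappa_n\ge1$ be nonrandom, with $\kappa p\to0$, $\sum w_i\sim n$, $\sum w_i^2\sim n\kappa^2$ and*
$$\sum w_i^21\{w_i>\eta\kappa/p\}=o(n\kappa^2)\quad\text{for every }\eta>0 .$$
*Put $U^w=S^w(0)/(\kappa\sqrt{nd})$. Then the minimiser $\theta^w$ of $L^w$ satisfies*
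$$\theta^w=G^{-1}(\kappa p)\{T(U^w)+o_P(1)\},$$
*the remainder being measured in Euclidean norm. If $d\to\infty$, then also $T(U^w)=(b,s\tilde U^w)+o_P(1)$.*

**Proof.** Let $\bar h=G^{-1}(\kappa p)$. By (2.2),
$$\frac{L^w(\bar hv)-L^w(0)}{n\kappa p\bar h}=A(v)-v^{\top}U^w,\qquad A(v)=\frac{\sum w_iD_i(0,\bar hv)}{n\kappa p\bar h}.$$
For bounded $v$, (2.4) shows that $Y=D(0,\bar hv)/\bar h$ satisfies (2.5) with $q=\kappa p$. Take $a_i=w_i$ and $y=n\kappa p$. Then $d/y^2=1/(n\kappa^2)$ and $y/d=\kappa/p$, so (2.6) holds.

By (2.8) and Lemmas 2.1 and 2.2, $A-\Psi\to0$ in probability, uniformly on balls. Also $E|U^w|^2=O(1)$. The first assertion now follows from Lemma 2.4(a) and the convexity of $A$.

The vectors $\operatorname{sgn}(\varepsilon_i)z_i$ are i.i.d. copies of $z$. So the coordinates of $\tilde U^w$ are i.i.d., with variance $(1+o(1))/d$ and fourth moment $O(d^{-2})$. Further, $E(U_0^w)^2=O(1/d)$. If $d\to\infty$, the hypotheses of Lemma 2.4(b) therefore hold in probability. □

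**Proof of Theorem 2.1.** Put $U=S(0)/\sqrt{nd}$. Proposition 2.1 gives $\beta_n=sh\tilde U+R$ with $|R|=o_P(h)$.

The law of $R$ is invariant under permutations and sign changes of the coordinates, because the law of the data is. For any vector $R$ with this invariance,
$$E\{(c^{\top}R)^2\mid |R|\}=|R|^2/d. \tag{2.9}$$
Hence $c^{\top}R=o_P(\tau_n)$, and
$$Z_n=n^{-1/2}\sum\eta_i+o_P(1),\qquad \eta_i=\operatorname{sgn}(\varepsilon_i)c^{\top}z_i. \tag{2.10}$$
The $\eta_i$ are i.i.d. with mean zero, variance one and bounded fourth moment. Lyapunov's theorem completes the proof. □

## 3. Bootstrap asymptotics of LAD estimates

Let $w_1,\dots,w_n$ be nonnegative, exchangeable and independent of the data, with a law depending on $n$. Put $\sigma_n^2=\operatorname{Var}(w_1)$, $\xi_i=w_i-1$ and $W_i=\xi_i/\sigma_n$. We write $P_B$ for probability given the data. The conditions on the weights are
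$$Ew_1=1,\qquad \operatorname{corr}(w_1,w_2)=O(n^{-1}), \tag{3.1}$$
$$n\sigma_n^2/d\to\infty, \tag{3.2}$$
$$n^{-1}\sum W_i^2\xrightarrow{P}1,\qquad EW_1^21\{|W_1|>\eta\sqrt{n/d}\}\to0\quad\text{for every }\eta>0. \tag{3.3}$$
Condition (3.1) is as in Bose and Chatterjee (2001). Condition (3.2) takes the place of their lower bound on $\sigma_n$, and (3.3) takes the place of their bootstrap central limit theorem. We call the bootstrap *consistent* if
$$\sup_x\big|P_B\{c^{\top}(\beta_{nB}-\beta_n)\le\sigma_nx\}-P\{c^{\top}(\beta_n-\beta)\le x\}\big|\xrightarrow{P}0 .$$

Put
$$\kappa=(1+\sigma_n^2)^{1/2},\qquad \gamma_n=\frac{G^{-1}(\kappa p)}{\kappa\,G^{-1}(p)}.$$
We show below that $\kappa p\to0$. If $\sigma_n\to\sigma<\infty$, then
$$\gamma_n\to\gamma=(1+\sigma^2)^{(1-\alpha)/(2\alpha)}.$$
If $\sigma_n\to\infty$, Potter's bounds give $\kappa\gamma_n\to\infty$. In that case they also give $\gamma_n\to\infty$ for $\alpha<1$, and $\gamma_n\to0$ for $\alpha>1$.

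**Theorem 3.1.** *Suppose Assumptions A and B and (3.1)–(3.3) hold, $d\to\infty$, and $\sigma_n\to\sigma\in[0,\infty]$. Then*
$$\sup_x\big|P_B\{c^{\top}(\beta_{nB}-\beta_n)\le\sigma_n\gamma_n\tau_nx\}-\Phi(x-\ell Z_n)\big|\xrightarrow{P}0,$$
*where $\ell=(1-1/\gamma)/\sigma$ if $0<\sigma<\infty$, and $\ell=0$ if $\sigma$ is $0$ or $\infty$.*

**Theorem 3.2.** *Suppose Assumptions A and B and (3.1)–(3.3) hold.*

(a) *If $\alpha\neq1$, the bootstrap is consistent if and only if $d\to\infty$ and $\sigma_n\to0$.*

(b) *If $\alpha=1$, $d\to\infty$ and $\sigma_n$ is bounded, the bootstrap is consistent.*

Theorem 3.1 separates three kinds of schemes when $\alpha\ne1$ and $d\to\infty$. For $0<\sigma<\infty$ the bootstrap distribution has a random centre, and no change of norming makes it consistent. For $\sigma=\infty$ it becomes consistent if $\sigma_n$ is replaced by $\sigma_n\gamma_n$. This agrees with Bose and Chatterjee (2001), but $\gamma_n$ depends on $F$. Only for $\sigma=0$ is no correction needed.

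The case $\sigma_n\to0$ is the hard one. We must find $\beta_{nB}-\beta_n$ with an error $o_P(\sigma_nh)$, and the expansions in Proposition 2.1 are too crude for this. We therefore expand the criterion about a point near $\theta_n$. Lemma 3.1 gives the curvature at a fixed point, and Lemma 3.2 lets us pass to a point chosen from the data.

Fix $K$, and for $0<\delta\le h$ put
$$\mathcal R=\{\theta:|\theta|\le Kh,\ |\tilde\theta|\ge h/K\},\qquad q_\delta=p\delta/h,\qquad N_\delta=nq_\delta=\sqrt{nd}\,\delta/h .$$
For $\tilde a\ne0$ let $H(a)=E\psi''(a^{\top}x)xx^{\top}$. This is homogeneous of degree $\alpha-1$ in $a$.

**Lemma 3.1.** (a) *For $\theta\in\mathcal R$, $\delta\le h$ and $|v|\le M$, the variable $Y=D(\theta,\delta v)/\delta$ satisfies (2.5) with $q=q_\delta$.*

(b) *If $\delta/h\to0$, then uniformly in $\theta\in\mathcal R$ and $|v|\le M$,*
$$ED(\theta,\delta v)/(\delta q_\delta)-\tfrac12v^{\top}H(\theta/h)v\to0 .$$
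*On $\mathcal R/h$, $H$ is uniformly continuous in operator norm, and its eigenvalues are bounded away from $0$ and $\infty$, all uniformly in $d$.*

(c) *Let $|\omega|=1$ and $\|\omega\|_\infty\to0$. Let $v$ be bounded, with $v_0\to0$ and $\omega^{\top}\tilde v\to0$. Then $|H(b,s\omega)v-v/s|\to0$.*

**Proof.** Use (2.7) with $\omega=\tilde\theta/|\tilde\theta|$. On the shell $j-1\le\max(|X_1|,|X_2|)<j$ we have $|Y|\le Cj$. There, $Y\ne0$ forces $|\varepsilon|\le Cjh$ and, given $\varepsilon$, confines $X_1$ to an interval of length $Cj\delta/h$. By Lemma 2.3(a) and (2.3), the probability that the shell occurs and $Y\neq0$ is at most $Cj^{\alpha+3}e^{-(j-1)^2/C}q_\delta$. Summing over $j$ proves (a).

For (b), take sequences $a\in\mathcal R/h$ and $|v|\le M$ such that $(a^{\top}x,v^{\top}x)$ converges in distribution, to $(A,B)$ say. We claim that
$$v^{\top}H(a)v\to E\psi''(A)B^2,\qquad 2ED(ha,\delta v)/(\delta q_\delta)\to E\psi''(A)B^2. \tag{3.4}$$
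We may assume that $a_0$, $|\tilde a|$, the coefficients in (2.7) and the densities $f$ all converge.

Let $\nu_h$ be the law of $\varepsilon/h$, divided by $p$. By Assumption A, it converges vaguely to $\frac12\psi''(y)\,dy$. Substitute $\varepsilon=hy$ and $r(ha)=\delta\rho$, and put
$$x_1=(y-\rho\delta/h-a_0)/|\tilde a|,\qquad \chi=v_0+v_1x_1+v_2x_2 .$$
Then
$$\frac{ED(ha,\delta v)}{\delta q_\delta}=\frac1{|\tilde a|}\iiint2(|\chi|-|\rho|)_+1\{\rho\chi>0\}f(x_1,x_2)\,d\rho\,dx_2\,\nu_h(dy).$$
The integrand vanishes unless $|\rho|\le|\chi|$. By Lemma 2.3(a), it is therefore at most $C\exp\{-(y^2+\rho^2+x_2^2)/C\}$. By Lemma 2.3(b), it converges locally uniformly off a closed Lebesgue null set. The limiting measure is absolutely continuous, and (2.3) controls the tails, so the integral converges. In the limit, integration over $\rho$ gives $\chi^2$. This proves the second part of (3.4).

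The first part follows by dominated convergence, after the substitution $y=a^{\top}x$. The limit is finite. It is positive when $|v|=1$, since then $EB^2=1$ and $A$ has a density. It is unchanged if $a$ is perturbed by $o(1)$. All of (b) now follows by a subsequence argument.

Finally, (3.4) and Lemma 2.3(c) show that, uniformly in $|v|\le1$,
$$v^{\top}H(b,s\omega)v=E\psi''(b+sZ)\{(v_0+v_1Z)^2+v_2^2\}+o(1).$$
By (2.1), the symmetric matrix of the form on the right acts as $1/s$ on vectors with $v_0=v_1=0$. This proves (c). □

Let $\mathcal N_\delta\subset\mathcal R$ be a $\delta$-net of $\mathcal R$ with at most $(Ch/\delta)^{d+1}$ points, and let $\theta^\delta$ be a point of $\mathcal N_\delta$ nearest to $\theta_n$. Split the observations into two fixed halves.

A union bound over $\mathcal N_\delta$ would cost a logarithmic factor in (3.2). We avoid this by a first moment count: on average, only $C^d$ points of the net are nearly stationary for $L$. The count uses the slicing theorem of Klartag and Lehec (2025), in its equivalent form for densities (see Klartag, 2006). It states that a log-concave density on $\mathbb R^d$ with covariance matrix $\Lambda$ is at most $C^d(\det\Lambda)^{-1/2}$, for an absolute constant $C$.

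**Lemma 3.2.** *Suppose $\delta\le h$ and $N_\delta/d\to\infty$. Then $P(\theta_n\in\mathcal R,\ |S(\theta^\delta)|>CN_\delta)\to0$ for a suitable $C$. Further, for any events $A_\theta$ determined by one half of the observations,*
$$P(\theta_n\in\mathcal R,\ A_{\theta^\delta})\le C^d\max_{\theta\in\mathcal N_\delta}P(A_\theta)+o(1).$$

**Proof.** (i) Let $I$ be either half and let $\theta\in\mathcal R$. We first show that for $y\ge1$,
$$\sup_aP\Big(\Big|\sum_{i\in I}\operatorname{sgn}(r_i(\theta))x_i-a\Big|\le y\Big)\le(Cy/\sqrt{nd})^{d+1}+e^{-n/C}. \tag{3.5}$$
The signs are i.i.d., and each is positive with probability tending to $1/2$. So the first coordinate of the sum is within $y$ of $a_0$ with probability at most $Cy/\sqrt n$.

Now condition on the errors and the signs. The $z_i$ remain independent, and each is conditioned to lie in a half-space. Call $i$ good if this half-space has probability at least $1/2$. Unconditionally, the indices are good independently, each with probability at least $1/2$. Hence at least $n/12$ indices of $I$ are good, except with probability $e^{-n/C}$.

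For a good index, the conditional law of $z_i$ is log-concave. Its one-dimensional marginals have densities at most $C$, and therefore variances at least $1/C$. The sum of $\operatorname{sgn}(r_i(\theta))z_i$ over the good indices is thus log-concave, with smallest covariance eigenvalue at least $n/C$. By the slicing theorem, its density is at most $(C/\sqrt n)^d$. A ball of radius $y$ in $\mathbb R^d$ has volume at most $(Cy/\sqrt d)^d$. Since $\sqrt d\le2^{d+1}$, (3.5) follows.

(ii) Call $\theta$ *tame at scale $\delta$* if, for both halves $I$,
$$\sum_{i\in I}D_i(\theta,v)\le C_1N_\delta\delta\quad\text{whenever }|v|\le4\delta .$$
By Lemma 2.1, it suffices to check this at $C^d$ points of the ball of radius $8\delta$. Apply Lemma 3.1(a), and Lemma 2.2 with $a_i=1$ and $t=1$. For a large enough $C_1$, the condition fails on a given half with probability at most $C^de^{-N_\delta}$.

Call $\theta$ *nearly stationary at scale $\delta$* if $|S(\theta)|\le4C_1N_\delta$. Condition on the half which determines $A_\theta$, and apply (3.5) to the other half. Summing over the net gives
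$$P(\text{some }\theta\in\mathcal N_\delta\text{ is nearly stationary and }A_\theta\text{ occurs})\le C^d\max_\theta P(A_\theta). \tag{3.6}$$
Here the last term of (3.5) is harmless, because $h/\delta\le1/p$ and $d\log(n/d)=o(n)$. These bounds hold, with the same constants, at every scale between $\delta$ and $h$.

(iii) Suppose $\theta_n\in\mathcal R$ and $\theta=\theta^\delta$ is tame at scale $\delta$. The nonnegative convex function $B(v)=\sum_iD_i(\theta,v)$ then has subgradients of norm at most $C_1N_\delta$ on $\{|v|\le2\delta\}$.

By (2.2), $S(\theta)$ is a subgradient of $B$ at $\theta_n-\theta$, and $S(\theta)-S(\theta^{\delta/2})$ is a subgradient at $\theta^{\delta/2}-\theta$. Both points lie in this ball. Hence $\theta^\delta$ and $\theta^{\delta/2}$ are nearly stationary at their respective scales.

(iv) Let $\delta_j=2^j\delta$ for $0\le j\le J$, where $h/2<\delta_J\le h$. Suppose $\theta_n\in\mathcal R$ and some $\theta^{\delta_j}$ is not tame at its scale, and take the largest such $j$. If $j=J$, the net has at most $C^d$ points and we use a union bound. If $j<J$, then $\theta^{\delta_j}$ is nearly stationary by (iii), and we use (3.6). The total probability is at most
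$$\sum_{j\ge0}C^d\exp(-2^jN_\delta)\to0 .$$
So on $\{\theta_n\in\mathcal R\}$, apart from an event of probability $o(1)$, $\theta^\delta$ is tame and hence nearly stationary. A last application of (3.6) completes the proof. □

We next record what is needed from the weights. Since $E|\xi_1|\le2$, (3.3) gives
$$\sigma_n^2(1-o(1))=E\xi_1^21\{|\xi_1|\le\eta\sigma_n/p\}\le2\eta\sigma_n/p .$$
Thus $\sigma_np\to0$, and so $\kappa p\to0$. By (3.1), $\sum\xi_i=O_P(\sigma_n\sqrt n)$. Passing to subsequences and conditioning on the weights, we may therefore treat them as nonrandom, with
$$\sum\xi_i=o(n\min(\sigma_n,1)),\qquad \sum\xi_i^2\sim n\sigma_n^2,\qquad \sum\xi_i^21\{|\xi_i|>\eta\sigma_n/p\}=o(n\sigma_n^2) \tag{3.7}$$
for every $\eta>0$. In particular $\max W_i^2/n\to0$, and Proposition 2.1 applies with $\kappa=(1+\sigma_n^2)^{1/2}$. Put $\theta_{nB}=(\mu_{nB},\beta_{nB})$ and
$$V=(nd)^{-1/2}\sum W_i\operatorname{sgn}(\varepsilon_i)x_i,\qquad\text{so that}\quad U^w=(U+\sigma_nV)/\kappa .$$

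**Proposition 3.1.** *Suppose Assumptions A and B and (3.1)–(3.3) hold, $\sigma_n\to0$, and $d$ is constant or tends to infinity. Then*
$$\theta_{nB}-\theta_n=\sigma_nh\{H(T(U))^{-1}V+o_P(1)\}.$$

**Proof.** Since $\nabla\Psi(v_0,0)=(\psi'(v_0),0)$, the slope part of $T(U)$ vanishes only if $\tilde U=0$. Proposition 2.1, together with the central limit theorem when $d$ is constant, then shows that $\liminf P(\theta_n\in\mathcal R)\to1$ as $K\to\infty$. So we fix $K$ and work on $\{\theta_n\in\mathcal R\}$.

Take $\delta=\sigma_nh$ and $N=N_\delta=\sigma_n\sqrt{nd}$. Then $N/d=\sigma_n/p\to\infty$ by (3.2), and $d/N^2=1/(n\sigma_n^2)$. By (2.2),
$$\frac{L^w(\theta+\delta v)-L^w(\theta)}{N\delta}=-v^{\top}\{S(\theta)/N+V\}+T_{n1}(\theta,v)-v^{\top}T_{n2}(\theta),$$
where
$$T_{n1}=\frac1{N\delta}\sum w_iD_i(\theta,\delta v),\qquad T_{n2}=\frac1N\sum\xi_i\{\operatorname{sgn}r_i(\theta)-\operatorname{sgn}\varepsilon_i\}x_i .$$
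We treat these two terms in turn.

(i) For fixed $\theta\in\mathcal R$ and bounded $v$, apply Lemma 2.2 to each half of $T_{n1}$, with $a_i=w_i$, $q=p\sigma_n$ and $y=N$. By (3.7), the expression in (2.6) is at most
$$\frac1{n\sigma_n^2}\sum w_i^2\big(p\sigma_n+1\{w_i>\eta\sigma_n/p\}\big)=O(p/\sigma_n)+o(1)\to0 .$$
A union bound over a net of $C^d$ values of $v$, followed by Lemma 3.2, carries the conclusion to $\theta=\theta^\delta$. Lemmas 3.1(b) and 2.1 then give, for every $M$,
$$\sup_{|v|\le M}\big|T_{n1}(\theta^\delta,v)-\tfrac12v^{\top}H(\theta^\delta/h)v\big|\xrightarrow{P}0 .$$

(ii) For a unit vector $u$, let $Y=\{\operatorname{sgn}r(\theta)-\operatorname{sgn}\varepsilon\}u^{\top}x$. By (2.4), it satisfies (2.5) with $q=p$. For $a_i=\xi_i$ and $y=N$, condition (2.6) follows from (3.7). The mean of $u^{\top}T_{n2}$ is at most $Cp|\sum\xi_i|/N=o(1)$ in absolute value. Use a $1/2$-net of the unit sphere, and apply Lemma 3.2 to each half. We obtain $|T_{n2}(\theta^\delta)|=o_P(1)$.

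(iii) Both $|S(\theta^\delta)|/N$ and $|V|$ are $O_P(1)$. The rescaled criterion is convex, and on balls it is uniformly close to a quadratic whose curvature is bounded above and below. Hence
$$(\theta_{nB}-\theta^\delta)/\delta=H(\theta^\delta/h)^{-1}\{S(\theta^\delta)/N+V\}+o_P(1).$$
The same argument with $w_i\equiv1$ gives this formula for $\theta_n$, without the term $V$. Subtract the two formulas. Finally, $\theta^\delta/h=T(U)+o_P(1)$, and $H$ is uniformly continuous. □

**Proof of Theorem 3.1.** Let $Z_n^*=n^{-1/2}\sum W_i\eta_i$, with $\eta_i$ as in (2.10). We first show that
$$c^{\top}(\beta_{nB}-\beta_n)/(\sigma_n\gamma_n\tau_n)=Z_n^*+\ell Z_n+o_P(1). \tag{3.8}$$

Suppose $\sigma>0$. Proposition 2.1 and (2.9) give
$$c^{\top}\beta_{nB}=\gamma_n\tau_n\{Z_n+\sigma_nZ_n^*+o_P(\kappa)\}.$$
Subtract $c^{\top}\beta_n=\tau_nZ_n$. Since $\kappa=O(\sigma_n)$ and $(1-1/\gamma_n)/\sigma_n\to\ell$, (3.8) follows.

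Suppose $\sigma=0$. Given the weights, $\tilde U^{\top}\tilde V$ is a sum of $d$ i.i.d. terms. It has mean $n^{-1}\sum W_i\to0$ and variance $O(1/d)$. Also $V_0=o_P(1)$.

We have $T(U)=(b,s\omega)+o_P(1)$ with $\omega=\tilde U/|\tilde U|$. So Lemma 3.1(b) and (c) give $H(T(U))^{-1}V=sV+o_P(1)$. By Proposition 3.1,
$$\beta_{nB}-\beta_n=\sigma_nsh\tilde V+o_P(\sigma_nh).$$
The remainder has the invariance required for (2.9), and $\gamma_n\to1$. Thus (3.8) holds again.

It remains to show that $P_B(Z_n^*\le x)\to\Phi(x)$ in probability. We use the device of Hoeffding (1952). Let $Z_n^{**}$ be formed from an independent copy $(W_i')$ of the weights. By (3.1), $E(n^{-1}\sum W_iW_i')^2\to0$. Lyapunov's theorem, applied given both sets of weights, shows that $(Z_n^*,Z_n^{**})$ converges in distribution to a pair of independent standard normal variables.

Hence $P_B(Z_n^*\le x)$ has mean tending to $\Phi(x)$ and variance tending to zero. The convergence is uniform in $x$ because $\Phi$ is continuous. Since $Z_n$ is a function of the data, the theorem follows from (3.8). □

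**Proof of Theorem 3.2.** It is enough to consider subsequences along which $\sigma_n\to\sigma\in[0,\infty]$ and $d$ is constant or tends to infinity.

Let $d\to\infty$. By Theorems 2.1 and 3.1, the bootstrap is consistent if $\gamma_n\to1$ and $\ell=0$. This covers (b) and the sufficiency in (a). If $\alpha\ne1$ and $\sigma>0$, then $\gamma_n$ has a limit in $[0,\infty]$ different from one, and the bootstrap is inconsistent.

Now let $d$ be constant and $\alpha\ne1$. We may assume that $c$ converges. The pair $(U,V)$ converges in distribution to independent $N(0,I/d)$ vectors $(U_\infty,V_\infty)$. Put $g(\cdot)=(0,c^{\top})T(\cdot)$, with the limiting value of $c$. Then $c^{\top}\beta_n/h$ converges in distribution to $g(U_\infty)$.

The function $g$ is continuous, homogeneous and not identically zero, so $0<Eg(U_\infty)^2<\infty$. By symmetry of the design, $Eg(U_\infty)=0$.

Suppose the bootstrap is consistent. Then $\Delta_n=c^{\top}(\beta_{nB}-\beta_n)/(\sigma_nh)$ has the limit law of $g(U_\infty)$ and is asymptotically independent of $U$. Each value of $\sigma$ leads to a contradiction.

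(i) If $\sigma=\infty$, Proposition 2.1 gives $\Delta_n=\gamma_n\{g(V)+o_P(1)\}$. This is impossible, since $\gamma_n$ tends to $0$ or $\infty$.

(ii) If $0<\sigma<\infty$, Proposition 2.1 shows that $g(U_\infty+\sigma V_\infty)-g(U_\infty)$ is independent of $U_\infty$ and distributed as $\sigma g(U_\infty)$. Hence
$$Eg(U_\infty+\sigma V_\infty)^2=(1+\sigma^2)Eg(U_\infty)^2 .$$
By homogeneity, the left side equals $(1+\sigma^2)^{1/\alpha}Eg(U_\infty)^2$. This forces $\alpha=1$.

(iii) If $\sigma=0$, Proposition 3.1 shows that the limit of $\Delta_n$, given $U_\infty$, is normal with standard deviation $d^{-1/2}|H(T(U_\infty))^{-1}(0,c)|$. This is a positive function of $U_\infty$, homogeneous of degree $(1-\alpha)/\alpha\ne0$. It is not almost surely constant, which contradicts independence. □

## 4. Examples

We suppose throughout that Assumptions A and B hold and $d\to\infty$. We write $a_n\ll b_n$ if $a_n/b_n\to0$.

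**Example 1.** For the delete-$k$ jackknife (see Wu, 1990), a random set of $k$ weights is zero and the others equal $n/(n-k)$. Here $\sigma_n^2=k/(n-k)$, and $W_i$ takes the values $-1/\sigma_n$ and $\sigma_n$. Conditions (3.1)–(3.3) hold if $d\ll k$ and $d\ll n-k$.

The scheme is therefore consistent for every $\alpha$ when $d\ll k\ll n$. For $\alpha\ne1$, half-sampling is inconsistent. Our results say nothing about $k=O(d)$.

**Example 2.** For the $m$ out of $n$ bootstrap, $\sigma_n^2=(n-1)/m$ and $EW_1^4=O(1+n/m)$. Also $n^{-1}\sum W_i^2$ is Pearson's statistic divided by $n-1$, and so has mean one and variance at most $2/(n-1)$. Conditions (3.1)–(3.3) thus hold if $d\ll m\ll n^2/d$. Within this range, and for $\alpha\ne1$, the scheme is consistent exactly when $m/n\to\infty$. One should resample *more* than $n$ observations.

For Efron's bootstrap, $m=n$, the scale is wrong by the factor $2^{(1-\alpha)/(2\alpha)}$. It is too large for $\alpha<1$ and too small for $\alpha>1$. Theorem 3.1 shows that the errors of centre and scale cancel in the percentile interval, which keeps its asymptotic level. They do not cancel in an interval based on the bootstrap scale alone.

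**Example 3.** Let the weights be i.i.d. Gamma variables with mean one and shape $a$. Then $\sigma_n^2=1/a$ and $EW_1^4=3+6/a$, so (3.1)–(3.3) hold if $d/n\ll a\ll n/d$. The simulation of Bose and Chatterjee (2001) uses a small shape, as is appropriate in fixed dimension. Here, within the stated range and for $\alpha\neq1$, consistency holds exactly when $a\to\infty$. One may take $a=\sqrt{n/d}$.

**Example 4.** Suppose $F$ is continuous, with unequal positive one-sided derivatives $f_+$ and $f_-$ at zero. Then $\alpha=1$. Let $a$ solve $f_+E(a+Z)_+=f_-E(a+Z)_-$. From (2.1),
$$\tau_n\sim\frac{(c^{\top}\Sigma^{-1}c)^{1/2}}{2\sqrt n\,\{f_+\Phi(a)+f_-\Phi(-a)\}}.$$
By Theorem 3.2(b), Efron's bootstrap is consistent for contrasts of the slopes. A jump in the density, which defeats it for the univariate median, does no harm to these contrasts once the number of regressors grows.
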